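# An Iterative Algorithm Polynomial in k for Inferring Unions of k Tree Pattern Languages over More Than k Symbols

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree pattern is a first-order term, and its language consists of its ground instances. Arimura, Shinohara and Otsuki inferred unions of k such languages from positive data, over alphabets of more than k symbols, with update time $n^{O(k^2)}$ on data of size n. They asked about machines that remember nothing but their last guess. Under the same assumption on the alphabet, we give such a machine whose update time is bounded by one polynomial for all k. It is consistent and conservative, and its intermediate guesses may have more than k patterns. Its guess is correct as soon as the data include m examples that characterize the target among unions of $\kappa\ln m+1$ patterns. Here $\kappa\le k^2$ in general, $\kappa<2k$ with at least 2k symbols, and $\kappa=k$ over an infinite alphabet. Polynomially many sufficiently varied random examples also suffice. Over an infinite alphabet, a non-iterative variant needs only $k(1+\ln m)$ patterns after m examples. With a binary symbol and infinitely many constants, the leading term $k\ln m$ in both results is optimal for conservative machines of these kinds unless P = NP.

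## 1 Introduction

In inductive inference from positive data, a machine has to generalize without ever being told that it has gone too far. We study this task for unions of at most k tree pattern languages, that is, for logic programs of at most k unit clauses. We regard k as part of the input.

For $k=1$ it is enough to keep the least generalization of the examples [Plo70]. This method is fast, never overshoots the target, and needs no memory besides the guess. For larger k we must decide which examples to generalize together. For instance, let $k=2$ and suppose that we have read

$$eq(a,a),\quad eq(b,b).$$

The target may consist of these two trees alone. If the next example is $lt(a,b)$, then two of the three examples share a pattern of the target. Whichever two they are, the target contains every instance of $eq(x,x)$. So we may guess

$$\{eq(x,x),\ lt(a,b)\}$$

and forget the first two examples. In general, recognizing such a safe step is a set cover problem.

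Arimura, Shinohara and Otsuki [ASO93] compute a minimal union of k patterns containing a sample of size n in time $n^{O(k^2)}$, when the alphabet has more than k symbols. They close by asking about iterative machines, such as that of Lange and Wiehagen [LW91] for a single string pattern. The later algorithms of [ASO94] and [GK99] are also polynomial only for constant k. Case, Jain, Lange and Zeugmann [CJLZ99] inferred bounded unions of string pattern languages iteratively, without a polynomial time bound. Arimura, Ishizaka and Shinohara [AIS97] achieved time polynomial in k for tree patterns, but with equivalence and membership queries.

We show that positive data suffice for time polynomial in k, and that the machine can be iterative. A bound on update time says little by itself, since a machine can postpone its work [Pit89]. We therefore also bound the data needed, in the spirit of [dlH97]. Our machine does not depend on specially prepared examples. It succeeds on *every* sample that characterizes the target within a somewhat larger class of unions.

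Section 2 fixes the notation. In Section 3 we define a linear program that certifies, from positive data alone, that a pattern lies inside the target. In Section 4 we use it to decide when two patterns may be merged. The merging scheme is that of [AIS97], with the linear program in place of the teacher. Section 5 proves the bounds on the data, assuming more than k symbols. Its use of rounding to show that a relaxation is exact resembles the treatment of stable instances in [MMV14].

In Section 6 we return to the minimal union problem of [ASO93]. We solve a relaxed form of it with $k(1+\ln m)$ patterns for m examples, when the alphabet has more symbols than that. Section 7 gives lower bounds. In particular, for $k\ge2$, an iterative machine that stores only generalizations of its examples cannot in general keep their number bounded.

## 2 Preliminaries

### 2.1 Tree pattern languages

Let Σ be a finite or countably infinite ranked alphabet containing a constant, and let $s=\sharp\Sigma$. A *tree pattern* is a term over Σ and a set of variables. A *tree* is a pattern without variables. We identify patterns that differ by a renaming. The size $|p|$ is the number of nodes of p. A *sample* is a nonempty finite set of trees.

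We write $p\le q$ if $p=q\theta$ for a substitution θ. The language $L(p)$ is the set of trees $w\le p$, and $L(P)=\bigcup_{p\in P}L(p)$. We write $P\sqsubseteq Q$ if each member of P is an instance of a member of Q. Thus a sample S satisfies $S\sqsubseteq P$ iff $S\subseteq L(P)$. Let $\mathcal U_k$ be the class of languages $L(P)$ with $1\le\sharp P\le k$. We may always take P to be an *antichain*, in which no member is an instance of another.

A nonempty finite set X of patterns has a least generalization $lca(X)$, computable in polynomial time [Plo70, LMM88]. For two patterns it is $\lambda(p,q)$, defined as follows. If p and q have the same function symbol at the root, then λ keeps this symbol and is applied to corresponding arguments. Otherwise $\lambda(p,q)$ is a variable that depends injectively on the pair $(p,q)$.

An *address* is a finite sequence of pairs $(f,i)$ with $f\in\Sigma$ and $1\le i\le arity(f)$. We put $p/\epsilon=p$, and $p/(f,i)\alpha=p_i/\alpha$ if $p=f(p_1,\dots,p_r)$. In other cases $p/\alpha$ is undefined. Note that an address records the symbols along its path. There are two kinds of *tests*.

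- $[\alpha:f]$ holds in p if $p/\alpha$ is defined and has the root $f\in\Sigma$.
- $[\alpha=\beta]$, for $\alpha\ne\beta$, holds in p if $p/\alpha$ and $p/\beta$ are defined and are the same term.

Let $A(p)$ be the set of tests that hold in p. It has at most $|p|^2$ members.

**Lemma 1.** (1) $p\le q$ iff $A(q)\subseteq A(p)$. (2) $A(lca(X))=\bigcap_{p\in X}A(p)$.

**Proof.** (1) If $p=q\theta$, then $p/\alpha=(q/\alpha)\theta$ whenever $q/\alpha$ is defined, so every test of q holds in p. Conversely, let $A(q)\subseteq A(p)$. By the tests of the first kind, every address of q is defined in p, and p has the function symbols of q in the same places. For a variable x at the address α of q, put $x\theta=p/\alpha$. By the tests of the second kind this is well defined, and $p=q\theta$.

(2) The inclusion from left to right follows from (1). If $p/\alpha$ and $q/\alpha$ are both defined, then $\lambda(p,q)/\alpha=\lambda(p/\alpha,q/\alpha)$, by induction on α. Hence a test common to p and q holds in $\lambda(p,q)$. Induction on $\sharp X$ completes the proof. □

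Let θ assign trees to the variables of p. An *elementary condition* on θ is either "$x\theta$ has the root f" or "$x\theta=x'\theta$", where x and x′ are distinct variables of p.

**Lemma 2.** Let $a\notin A(p)$. Either a holds in no tree of $L(p)$, or there is one elementary condition satisfied by all θ with $a\in A(p\theta)$.

**Proof.** Assume that a holds in some tree of $L(p)$. Suppose first that an address in a is undefined in p. Let β be its longest prefix defined in p, and let $(f,i)$ be the next pair. The root of $p/\beta$ is not f, by the choice of β. It is not another function symbol, by our assumption. So $p/\beta$ is a variable x, and a requires $x\theta$ to have the root f. The same conclusion holds if $a=[\beta:f]$ and $p/\beta$ is defined.

It remains to consider $a=[\alpha=\beta]$ where $p/\alpha$ and $p/\beta$ are defined and different. Descend in both terms in parallel to a place where their labels first differ. Whenever a holds in $p\theta$, the substitution θ makes the two subterms at this place equal. Hence one of them is a variable x. The other is a different variable or has a function symbol at its root. Either case gives an elementary condition. □

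The next lemma is a probabilistic form of the counting argument for compactness in [ASO93]. Its second part is Proposition 12 of that paper.

**Lemma 3.** (1) Let $t_1,\dots,t_d$ be trees with distinct roots, and let θ assign one of them to each variable of p, uniformly and independently. Then every elementary condition has probability at most $1/d$, and every test outside $A(p)$ holds in $p\theta$ with probability at most $1/d$.

(2) If Q is finite, $\sharp Q<s$ and $L(p)\subseteq L(Q)$, then $p\le q$ for some $q\in Q$.

**Proof.** The first claim of (1) is immediate, and Lemma 2 gives the second. If the conclusion of (2) fails, choose a test in $A(q)-A(p)$ for each $q\in Q$. By (1) with $d=\sharp Q+1$, none of these tests holds in some tree of $L(p)$. This tree is outside $L(Q)$. □

### 2.2 Inductive inference from positive data

A *presentation* of a language L is an infinite sequence whose set of entries is L. An inference machine receives k and then reads a presentation. After each example it outputs a guess, which is a finite set of patterns unless we say otherwise. It *identifies* $\mathcal U_k$ if, on every presentation of every $L\in\mathcal U_k$, the guesses are eventually one fixed H with $L(H)=L$. The machine is

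- *consistent* if the language of each guess contains the examples read;
- *conservative* if it keeps a guess while its language contains the examples read;
- *strongly monotonic* if the language of each guess contains that of the previous one;
- *iterative* if each guess is computed from k, the previous guess and the new example alone;
- *fully polynomial* if one polynomial in k and the encoded length of the examples read bounds the update time.

For a real number K, a sample $S\subseteq L$ is *K-characteristic* for L if every union of at most K tree pattern languages that contains S also contains L. Characteristic sets for such unions were studied in [NS06].

## 3 Forced tree patterns

Suppose that a pattern r is not an instance of any of the k patterns of the target. Then each of them has a test that fails in r, and every example passes one of these k tests. We can exclude this situation by showing that no such cover of the examples exists, even fractionally.

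**Definition 1.** Let H be a nonempty finite set of patterns and r a pattern. A *fractional cover of H avoiding r* is a finitely supported function $y\ge0$ on tests that vanishes on $A(r)$ and satisfies

$$\sum_{a\in A(h)}y(a)\ge1\qquad\text{for every }h\in H.$$

Its *weight* is $\sum_a y(a)$. Let $\tau(H,r)$ be the least weight of such a cover, or ∞ if there is none. We say that H *forces* r if $\tau(H,r)>k$.

Only tests in $\bigcup_{h\in H}A(h)$ matter. Hence $\tau(H,r)$ is the value of a linear program of polynomial size with coefficients 0 and 1. The value and an optimal cover can be computed in polynomial time.

**Lemma 4.** If H forces r, $H\sqsubseteq H'$ and $r'\le r$, then H′ forces r′.

**Proof.** Let y be a fractional cover of H′ avoiding r′. It vanishes on $A(r)\subseteq A(r')$. Each $h\in H$ satisfies $A(h')\subseteq A(h)$ for some $h'\in H'$. So y is a fractional cover of H avoiding r, and $\tau(H',r')\ge\tau(H,r)$. □

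**Lemma 5.** If H forces r, $H\sqsubseteq P$ and $\sharp P\le k$, then $r\le p$ for some $p\in P$.

**Proof.** Otherwise choose $a_p\in A(p)-A(r)$ for each $p\in P$, and give these tests the value 1. If $h\le p$, then $a_p\in A(h)$. Hence $\tau(H,r)\le k$, a contradiction. □

The following lemma uses the usual greedy rounding of a fractional cover [Lov75].

**Lemma 6.** Let S be a sample of m trees with $\tau(S,r)\le c<\infty$. In polynomial time we can find a set Q of at most $c\ln m+1$ patterns such that $S\sqsubseteq Q$ and r is an instance of no member of Q. Each member of Q is the least generalization of a subset of S.

**Proof.** Take a fractional cover of weight at most c, and add its constraints over a nonempty $X\subseteq S$. This shows that some test outside $A(r)$ holds in at least $\sharp X/c$ members of X.

Repeatedly choose a test outside $A(r)$ that holds in the largest number of uncovered examples. After j choices, at most $me^{-j/c}$ examples remain. So at most $\lfloor c\ln m\rfloor+1$ tests are chosen. For each chosen test a, put $q_a=lca(\{w\in S\mid a\in A(w)\})$ into Q. By Lemma 1, $a\in A(q_a)$, and therefore $r\not\le q_a$. □

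## 4 Inferring a union iteratively

Our machine M starts with the empty guess and applies the procedure of Figure 1 to each example. Any fixed rule may be used to choose the pair at Line 3.

```
procedure UPDATE(k, H, w);
  input: a bound k, the last guess H and a tree w;
  output: the next guess;
begin
1   if w ∈ L(H) then return H;
2   add w to H;
3   while H forces lca({p, q}) for some distinct p, q ∈ H do begin
4     let r = lca({p, q});
5     remove all instances of r from H, and add r;
    end;
6   return H;
end.
```

Figure 1: One step of the machine M

For $s>k$, put

$$\kappa=\frac{k(s-1)}{s-k}\quad\text{if } s \text{ is finite},\qquad \kappa=k\quad\text{if } s \text{ is infinite}.$$

Then $k\le\kappa\le k^2$, and $\kappa<2k$ when $s\ge2k$. The next theorem describes data on which M succeeds. We postpone its proof to Section 5.

**Theorem 7.** Assume that $s>k$. Let P be a nonempty set of at most k patterns, each of size at most n.

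1. A sample of m trees that is $(\kappa\ln m+1)$-characteristic for $L(P)$ forces every member of P.
2. Let $0<\delta,\eta<1$. For each $p\in P$, draw N instances $p\theta$ independently from a distribution under which every elementary condition has probability at most $(1-\delta)/k$. For a suitable
$$N=O\!\left(\frac{k}{\delta^2}\log\frac{2kn}{\delta\eta}\right),$$
the trees drawn force every member of P with probability at least $1-\eta$.
3. Some sample of $O(k^4\log 2kn)$ trees of $L(P)$ forces every member of P. If $s\ge2k$, then $O(k^2\log 2kn)$ trees suffice. Each tree has size at most $n(1+\rho)$, where ρ bounds the arities of some $\min(s,2k)$ symbols.

In part (2), the values of different variables within one example need not be independent.

For the next two lemmas, let M read a presentation of $L(P)$, where P is an antichain of at most k patterns. Let S be the set of examples read so far and H the current guess.

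**Lemma 8.** After every update, $S\sqsubseteq H\sqsubseteq P$. Moreover, H does not force the least generalization of any two distinct members of H.

**Proof.** We use induction on the updates. If the procedure returns at Line 1, the new example is an instance of a member of H, and all claims persist. Otherwise $S\sqsubseteq H\sqsubseteq P$ holds after Line 2, since $w\in L(P)$. Line 5 replaces patterns by a generalization r of them, so it preserves $S\sqsubseteq H$. By Lemma 5, r is an instance of a member of P, so it also preserves $H\sqsubseteq P$. The last claim is the exit condition of the loop. □

**Lemma 9.** If a subset of S forces every member of P, then $H=P$.

**Proof.** By Lemmas 4 and 8, H forces every instance of every $p\in P$. Suppose that two distinct members of H were instances of the same $p\in P$. Their least generalization would be an instance of p, and hence forced, contrary to Lemma 8. Since $H\sqsubseteq P$, it follows that $\sharp H\le\sharp P\le k$.

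We may therefore apply Lemma 5 with H itself in the role of P. For each $p\in P$ it gives $h\in H$ with $p\le h$. Also $h\le p'$ for some $p'\in P$. Since P is an antichain, $p=h=p'$. Thus $P\subseteq H$, and comparison of the cardinalities gives $H=P$. □

We now obtain our main result.

**Theorem 10.** Assume that $s>k$. The machine M identifies $\mathcal U_k$ from positive data. It is iterative, consistent, conservative, strongly monotonic and fully polynomial. If the target is $L(P)$ for an antichain P of at most k patterns, then the guess is P as soon as the examples include a sample that forces every member of P, such as those of Theorem 7. The order of the examples and the presence of further examples do not matter.

**Proof.** M is iterative by construction, consistent by Lemma 8, and conservative by Line 1. Lines 2 and 5 never decrease $L(H)$, so M is strongly monotonic.

A least generalization is no larger than either argument. Hence the total size of H never exceeds that of the examples. Each pass through the loop decreases $\sharp H$. An update therefore solves $O((\sharp H+1)^3)$ linear programs of polynomial size, and k is used only for comparison with their values.

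By Theorem 7(3), every presentation eventually includes a sample that forces every member of P. At that time $H=P$ by Lemma 9, and every later update returns at Line 1. □

We can also keep H in internal memory and announce at most k patterns. When $\sharp H>k$, announcing $\{x\}$ gives a consistent machine. Announcing the last value of H that had at most k members gives a conservative one. Both converge no later than M. By Theorem 15 below, a fully polynomial machine cannot in general be consistent, conservative and limited to k patterns, unless P = NP.

## 5 Samples that force a union

**The proof of Theorem 7:** (1) Let S be the sample, and suppose that $\tau(S,p)\le k$ for some $p\in P$. Let y be an optimal fractional cover avoiding p. We first find a tree $w\in L(p)$ with $\tau(S,w)\le\kappa$.

If s is infinite, apply Lemma 3(1) with d larger than the size of the support of y. It gives $w\in L(p)$ in which no test of the support holds. Then y avoids w.

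If s is finite, apply Lemma 3(1) with $d=s$. The expected value of $\sum_{a\in A(p\theta)}y(a)$ is at most $k/s$. Hence some $w\in L(p)$ satisfies

$$t=\sum_{a\in A(w)}y(a)\le k/s<1.$$

Set y to zero on $A(w)$ and divide its other values by $1-t$. Each constraint loses at most t before the division, so the result is a fractional cover of S avoiding w. Its weight is at most

$$\frac{k-t}{1-t}\le\frac{k-k/s}{1-k/s}=\kappa .$$

In both cases Lemma 6 gives a set Q of at most $\kappa\ln m+1$ patterns with $S\subseteq L(Q)$ and $w\notin L(Q)$. Since $w\in L(P)$, this contradicts the assumption on S.

(2) Fix $p\in P$. Suppose that every elementary condition holds in fewer than $N/k$ of the N draws for p. By Lemma 2, the same is true of every test outside $A(p)$. Let y be a fractional cover of the drawn trees avoiding p. Adding its constraints over the N draws gives

$$N<\frac Nk\sum_a y(a).$$

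So its weight exceeds k, and p is forced.

If the supposition fails, then some draw satisfies an elementary condition that holds in at least $N/k-1$ other draws. One draw satisfies at most $n^2$ elementary conditions. Fix the outcome of one draw and one of its conditions. The number Z of other draws satisfying this condition is binomial, with mean at most $\mu=(1-\delta)N/k$.

Put $t=\delta N/(2k)$. For $N\ge2k/\delta$ we have $\mu+t\le N/k-1$, and the Chernoff bound gives

$$\Pr[Z\ge N/k-1]\le\exp\left(-\frac{t^2}{2(\mu+t)}\right)\le\exp\left(-\frac{\delta^2N}{8k}\right).$$

The total probability of failure is therefore at most $kNn^2\exp(-\delta^2N/(8k))$. This is at most η for some N of the stated order.

(3) Take $d=\min(s,2k)$ symbols of arity at most ρ, and fill their arguments with a constant. This gives d trees with distinct roots and size at most $1+\rho$. The distribution of Lemma 3(1) meets the hypothesis of (2) with $\delta=1-k/d$. Here $\delta\ge1/(k+1)$, and $\delta=1/2$ if $s\ge2k$. Apply (2) with $\eta=1/2$. □

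## 6 Finding a tight union

Call a set H of patterns *k-tight* for S if $S\subseteq L(H)$ and there is no $L\in\mathcal U_k$ with $S\subseteq L\subsetneq L(H)$. The k-tight sets with at most k members are the minimal multiple generalizations of [ASO93]. We relax the bound on the number of members.

> Given: a number k and a sample S of m trees.
> Problem: find a k-tight set for S with at most $k(1+\ln m)$ members.

As in [ASO93], H is *reduced* for S if $S\subseteq L(H)$ and no proper subset of H has this property. The procedure of Figure 2 divides patterns from the top down, as in [ASO94]. It uses the linear program in place of an exhaustive search for a division. For $p\in H$, we write $S_p=S-L(H-\{p\})$.

```
procedure TIGHT(k, S);
  input: a bound k and a sample S;
  output: a k-tight set for S;
begin
1   let H = {lca(S)};
2   while ♯H ≤ k and S_p does not force p for some p ∈ H do begin
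3     compute Q from S_p and p by Lemma 6;
4     delete members of Q until it is reduced for S_p;
5     replace p in H by the members of Q;
    end;
6   return H;
end.
```

Figure 2: An algorithm to compute a k-tight set

**Theorem 11.** Assume that $s>k(1+\ln m)$. Then TIGHT solves the above problem in time polynomial in k and the length of S.

**Proof.** Each member q of Q is a least generalization of trees of $S_p\subseteq L(p)$, so $q\le p$. Also $p\not\le q$ by Lemma 6. Hence $A(q)\supsetneq A(p)$.

The set H remains reduced for S. Indeed, each member of Q covers a tree of $S_p$ that no other member of the new H covers. Each old member other than p keeps the trees that it alone covered, since $L(Q)\subseteq L(p)$. In particular, every $S_p$ is nonempty.

Each pass increases $\sum_{p\in H}\sharp A(p)$. While $\sharp H\le k$, this sum is at most $kn^2$, where n is the largest size of an example. So the number of passes is polynomial. At the end, $\sharp H\le(k-1)+(k\ln m+1)$.

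Now let $S\subseteq L(P)\subseteq L(H)$ with $\sharp P\le k$. By Lemma 3(2), $P\sqsubseteq H$, so at most k members of H suffice to cover S. Since H is reduced, $\sharp H\le k$. The loop therefore stopped because $S_p$ forces p for every $p\in H$. Lemma 5 gives $H\sqsubseteq P$, and so $L(P)=L(H)$. □

**Corollary 12.** Over an infinite alphabet, $\mathcal U_k$ is identified by a consistent, conservative and fully polynomial machine whose guess after m distinct examples has at most $k(1+\ln m)$ patterns.

**Proof.** Keep the sample S and the guess H of M in memory. When an example falls outside the announced guess, announce H if $\sharp H\le k$, and TIGHT(k, S) otherwise. Every guess is k-tight when it is announced, by Lemma 8 or Theorem 11.

From some time on, H is correct and has at most k members. If the announced guess changes after that time, it becomes H and stays so. Otherwise its language contains the target, and equals it by k-tightness. □

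## 7 Lower bounds

In this section Σ contains a binary symbol f and constants 0 and 1. Except in Theorem 17, it also contains infinitely many other constants. We write $\langle t_1,\dots,t_d\rangle$ for $f(t_1,f(t_2,\dots f(t_d,0)\dots))$.

Let $F_1,\dots,F_d$ be subsets of a finite set U. By adding a set, we may assume that one of them is empty. Choose distinct new constants $c_{e,j}$. For $e\in U$, let $w_e=\langle t_1,\dots,t_d\rangle$, where $t_j=1$ if $e\in F_j$ and $t_j=c_{e,j}$ otherwise. These trees are distinct, and they form the *sample of the set system*. Let $\pi=\langle x_1,\dots,x_d\rangle$, and let $\pi_j$ be π with $x_j$ replaced by 1.

**Lemma 13.** Let $X\subseteq U$ have at least two members. Then $lca(\{w_e\mid e\in X\})$ is obtained from π by replacing $x_j$ by 1 for exactly those j with $X\subseteq F_j$.

**Proof.** If $X\subseteq F_j$, all j-th components are 1. Otherwise one of them is a constant that occurs nowhere else. The j-th component of the least generalization is then a variable that occurs nowhere else. □

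We use the hardness of set cover in its gap form.

**Theorem 14.** ([DS14], building on [Fei98, Mos15]) For every $0<\varepsilon<1$, it is NP-hard, given a set system on m elements and a number k, to distinguish the following cases: (yes) at most k sets cover all elements; (no) every cover has more than $(1-\varepsilon)k\ln m$ sets.

**Theorem 15.** Let $0<\varepsilon<1$ and $K=(1-\varepsilon)k\ln m$. Unless P = NP, none of the following exists, even if the conditions involving K are required only for m above a fixed constant.

1. A conservative, fully polynomial machine that identifies $\mathcal U_k$ for all k, and whose guess is correct whenever its m examples are K-characteristic for the target.
2. A consistent, conservative, fully polynomial machine that identifies $\mathcal U_k$ for all k, and whose guess after m distinct examples has at most K patterns.
3. An algorithm, polynomial in k and the length of a sample of m trees, that finds a k-tight set of at most K patterns.

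**Proof.** Take an instance of Theorem 14. We may assume that $k\le d$, that every element lies in some set, and that m exceeds the fixed constant. Give its sample S to the machine or algorithm, and let G be the output. We show that G contains a generalization of π exactly in the no case. This property can be checked in polynomial time.

In the yes case, let J index a cover by at most k sets, and put $L_0=\bigcup_{j\in J}L(\pi_j)$. Then $S\subseteq L_0\subsetneq L(\pi)$. Suppose that $L(\pi)\subseteq L(G)$. Then G is not k-tight. Moreover, a conservative machine keeps G forever when the input continues with a presentation of $L_0$, and so it fails to identify $L_0$. Hence G contains no generalization of π.

In the no case, we claim that every set Q of at most K patterns with $S\subseteq L(Q)$ contains a generalization of π. Suppose not. For $q\in Q$, let $X_q=\{e\mid w_e\le q\}$. If $X_q$ has at least two members, the least generalization of its trees is not π. Then $X_q$ lies in some $F_j$, by Lemma 13. Smaller sets $X_q$ also lie in some $F_j$. This gives a cover by at most K sets, a contradiction.

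The claim settles (2) and (3). It also shows that S is K-characteristic for $L(\pi)$. In (1) we therefore have $L(G)=L(\pi)$, and Lemma 3(2) applies. □

Even without conservativeness, the dependence on m in Theorem 7(1) is unlikely to be removable. The proof uses the gap-producing construction of Lin [Lin19].

**Theorem 16.** Let g be a computable integer function with $g(k)\ge k$. Suppose that an algorithm, polynomial in k and the length of S, returns patterns defining L whenever S is $g(k)$-characteristic for some $L\in\mathcal U_k$. Then the W[1]-complete problem of finding a clique of size h in a graph with n vertices has a randomized algorithm with time $\varphi(h)n^{O(1)}$, for a computable φ.

**Proof.** It suffices to treat graphs with vertex classes $V_1,\dots,V_h$, where $h\ge3$, and cliques with one vertex in each class. We may also assume that there is exactly one such clique. To see this, process the classes in turn. For each class choose a random $i\le\lceil\log_2 n\rceil$, and keep each of its vertices with probability $2^{-i}$. With probability $\Omega(1/\log n)$, exactly one vertex of the class that still lies in a clique survives. Thus $(O(\log n))^h$ trials suffice. Here and below we use the fact that $(\log n)^c\le\psi(c)n$ for a computable ψ.

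Divide the edges between classes into $k=\binom h2$ groups $E_{ij}=E_{ji}$, and number the vertices in binary. Define a set $U_0$ as follows. It has one element for each group, covered by all edges of that group. It also has an element $(i,j,j',t)$ for all distinct $i,j,j'$ and each bit position t. This element is covered by the edges of $E_{ij}$ whose end in $V_i$ has t-th bit 0, and by the edges of $E_{ij'}$ whose end in $V_i$ has t-th bit 1. A selection of at most one edge per group covers $U_0$ iff it is the edge set C of the clique.

Let $K=g(k)$. By [NSS95] we can construct, within the required time, a family Γ of $2^{O(K)}\log n$ maps from the edges to $\{1,\dots,K\}$, one of which is injective on any given set of at most K edges. Let U consist of $K+1$ copies of each pair $(\gamma,u)$ with $\gamma\in\Gamma$ and $u:\{1,\dots,K\}^k\to U_0$. An edge e of the $\ell$-th group covers the copies of $(\gamma,u)$ if it covers $u(z)$ for some z with $z_\ell=\gamma(e)$. This set system has size $\varphi(h)n^{O(1)}$ for a computable φ.

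The set C covers U: given $(\gamma,u)$, take the vector z of the values of γ on C. On the other hand, let B be a set of at most K edges that does not include C. Choose γ injective on B. For each z, the edges e of B with $\gamma(e)=z_\ell$, where $\ell$ is the group of e, form a selection other than C. Let $u(z)$ be an element that they miss. Then B covers no copy of $(\gamma,u)$.

Let S be the sample of this set system, and let $P=\{\pi_e\mid e\in C\}$. Then $S\subseteq L(P)$. Suppose that a set Q of at most K patterns covers S and contains no generalization of some $\pi_e\in P$. By Lemma 13, each member of Q either covers at most one example, or covers only examples whose elements are covered by a single edge other than e. These edges miss all $K+1$ copies of some pair, and the remaining members of Q cannot cover that many examples. This contradiction shows that S is K-characteristic for $L(P)$.

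The algorithm therefore returns G with $L(G)=L(P)$. By Lemma 3(2), the edges of C are exactly those e for which G contains a generalization of $\pi_e$. □

Finally, iterative machines need large intermediate guesses, regardless of running time.

**Theorem 17.** Let $k\ge2$ and $d\ge k$. Consider an iterative machine that identifies $\mathcal U_k$, with arbitrary binary strings as names of languages. After some sequence of $\binom d{k-1}$ examples of size $4d+1$, its guess has at least $d\binom d{k-1}$ bits.

**Proof.** For a $(k-1)$-element set $B\subseteq\{1,\dots,d\}$ and $v\in\{0,1\}^d$, let

$$w_{B,v}=\langle b_1,\dots,b_d,v_1,\dots,v_d\rangle,$$

where $b_j=0$ for $j\in B$ and $b_j=1$ otherwise. Let $L_B\in\mathcal U_{k-1}$ be the set of all 2d-tuples of trees with a component 1 at some position in B. It contains $w_{B',v}$ iff $B'\ne B$.

For a function u that assigns a vector to every B, let $\sigma_u$ list the trees $w_{B,u(B)}$. Suppose that $u(B)\ne u'(B)$ for some B, and continue both $\sigma_u$ and $\sigma_{u'}$ with the same presentation of $L_B$. We obtain presentations of $L_B\cup\{w_{B,u(B)}\}$ and $L_B\cup\{w_{B,u'(B)}\}$, which are different members of $\mathcal U_k$. So the guesses after $\sigma_u$ and $\sigma_{u'}$ must differ. There are $2^{d\binom d{k-1}}$ functions u, and the bound follows. □

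These examples have only $2^{O(d\log d)}$ generalizations in all. Hence, if the guesses are sets of generalizations of examples, some guess has $\Omega\big(\binom d{k-1}/\log d\big)$ patterns. This number is unbounded already for $k=2$.

## 8 Discussions

Over more than k symbols, unions of k tree pattern languages can be inferred from positive data by repeated least generalization, with a linear program deciding which steps are safe. This answers the question on iterative machines in [ASO93] and removes k from the exponent of the update time. With a binary symbol and infinitely many constants, and assuming P ≠ NP, the price for a conservative machine is asymptotically the factor $\ln m$ in Theorem 7(1).

Several points remain open. Over finite alphabets we have not shown that the coefficient κ is optimal. For machines that are not conservative, there is a gap between Theorems 7 and 16. Finally, M may keep many examples while the data are uninformative, and we claim no polynomial bound on its number of mind changes. It would be interesting to know whether a fully polynomial machine can converge as early as M while using memory close to the bound of Theorem 17.

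## References

- [AIS97] H. Arimura, H. Ishizaka, and T. Shinohara. Learning unions of tree patterns using queries. *Theoretical Computer Science*, 185(1):47–62, 1997.
- [ASO93] H. Arimura, T. Shinohara, and S. Otsuki. A polynomial time algorithm for finding finite unions of tree pattern languages. In *Nonmonotonic and Inductive Logic*, LNCS 659, 1993.
- [ASO94] H. Arimura, T. Shinohara, and S. Otsuki. Finding minimal generalizations for unions of pattern languages and its application to inductive inference from positive data. In *Proceedings of STACS*, LNCS 775, 1994.
- [CJLZ99] J. Case, S. Jain, S. Lange, and T. Zeugmann. Incremental concept learning for bounded data mining. *Information and Computation*, 152:74–110, 1999.
- [dlH97] C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27:125–138, 1997.
- [DS14] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, 2014.
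- [Fei98] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.
- [GK99] S. A. Goldman and S. S. Kwek. On learning unions of pattern languages and tree patterns. In *Proceedings of ALT*, 1999.
- [Lin19] B. Lin. A simple gap-producing reduction for the parameterized set cover problem. In *Proceedings of ICALP*, 2019.
- [LMM88] J-L. Lassez, M. J. Maher, and K. Marriott. Unification revisited. In *Foundations of Deductive Databases and Logic Programming*, pages 587–625. Morgan Kaufmann, 1988.
- [Lov75] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13:383–390, 1975.
- [LW91] S. Lange and R. Wiehagen. Polynomial-time inference of arbitrary pattern languages. *New Generation Computing*, 8(4):361–370, 1991.
- [MMV14] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Bilu–Linial stable instances of max cut and minimum multiway cut. In *Proceedings of SODA*, 2014.
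- [Mos15] D. Moshkovitz. The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory of Computing*, 11:221–235, 2015.
- [NS06] Y. K. Ng and T. Shinohara. Characteristic sets for inferring the unions of the tree pattern languages by the most fitting hypotheses. In *Proceedings of ICGI*, 2006.
- [NSS95] M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *Proceedings of FOCS*, 1995.
- [Pit89] L. Pitt. Inductive inference, DFAs, and computational complexity. In *Analogical and Inductive Inference*, LNCS 397, pages 18–44, 1989.
- [Plo70] G. Plotkin. A note on inductive generalization. In *Machine Intelligence*, volume 5, pages 153–163. Edinburgh University Press, 1970.
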